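\documentclass{amsart}
\usepackage{fullpage,bm,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\def\tA{{\tens{A}}}
\def\tB{{\tens{B}}}
\def\tX{{\tens{X}}}
\def\tZ{{\tens{Z}}}
\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\eps{\varepsilon}
\def\arow{\alpha_{\mathrm{row}}}

\title{Column Starvation in Quantile-Based Kaczmarz Methods for Tensor Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A t-product linear system $\tA\tX=\tB$ with $\tB\in\R^{m\times p\times n}$ consists of $p$ separate problems, one for each column slice. The masked quantile tensor randomized Kaczmarz method (mQTRK) of Castillo et al.\ links them through a single number, the $q$-quantile of the residual, which it uses to flag corruptions. We ask what this link does to the columns, and show that it makes them compete. We consider tall Gaussian systems with long tubes, a random initialization, and a proportion $\beta\ge0$ of large corruptions. If $K=pn(1-\beta-q)/((1-\beta)\log m)$ tends to a non-integer larger than one, then with high probability exactly $\min\{p,\lfloor K\rfloor\}$ columns keep almost all of their initial error forever, while the others converge to the solution. We also determine the error at polynomial times, which follows a staircase, and give a matching convergence guarantee for $K<1$. Thus the failure of mQTRK, previously proved only for an adversarial initialization, is typical beyond a sharp threshold. One quantile per column moves this threshold by exactly a factor of $p$.
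\end{abstract}
\maketitle

\section{Introduction}
Videos, hyperspectral images and other multi-way data lead to linear systems
\[
\tA\tX=\tB,\qquad \tA\in\R^{m\times l\times n},\quad \tX\in\R^{l\times p\times n},\quad \tB\in\R^{m\times p\times n},
\]
under the t-product of Kilmer and Martin~\cite{KM}. In a large data set, some entries of $\tB$ may be grossly wrong. Quantile-based Kaczmarz methods~\cite{HNRS} guard against such \emph{corruptions} by distrusting the equations with the largest residuals. The proportion $\beta$ of corrupted entries is rarely known, so it is natural to be cautious and distrust a proportion $1-q$ somewhat larger than $\beta$.

Castillo et al.~\cite{source} brought this idea to tensors. Their method QTRK discards each row slice that contains a distrusted entry. Their masked method mQTRK keeps the row slice and withholds the update only from the affected columns of $\tX$. They construct a system and an initialization for which mQTRK never moves~\cite[Remark~3]{source}, expect this to be unlikely from a random start, and propose bounding the probability of such events. They also report stalled runs for a cautious $q$, and suggest that one column may be masked repeatedly~\cite[Section~5.3]{source}.

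The columns of $\tX$ solve unrelated systems, and mQTRK would treat them separately were it not for the common quantile. This leads to a question with no counterpart for a single right-hand side: \emph{what do the columns do to one another by sharing a quantile?}

\subsection{Contributions}
We answer this question for tall Gaussian systems with long tubes; the precise regime is in Definition~\ref{def:regime}. A column that gets slightly ahead is flagged less often. Since the total number of flags is fixed, the other columns are flagged more often and fall further behind. The columns are therefore solved one at a time, each more slowly than the last, until the remaining ones carry so many flags that they cannot move. We call these columns \emph{starved}.

The outcome depends on one parameter, the limit $K$ of $pn(1-\beta-q)/((1-\beta)\log m)$. Theorem~\ref{thm:main} shows that from a random initialization, after $s=\lfloor m^x\rfloor$ iterations,
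\begin{equation}\label{eq:stair}
\frac{\|\tX^{(s)}-\tX_\star\|^2}{\|\tX^{(0)}-\tX_\star\|^2}\longrightarrow
\frac1p\min\left\{p,\left\lfloor\frac{K}{\min\{x,1\}}\right\rfloor\right\}
\end{equation}
in probability, away from the jumps of the right-hand side. Here $\tX_\star$ is the true solution, and $x=\infty$ is allowed. For non-integer $K\in(1,p)$, every column starts with many usable rows and the columns are statistically identical, yet $\lfloor K\rfloor$ of them starve. This happens even if nothing is corrupted.

Theorem~\ref{thm:conv} is a non-asymptotic convergence guarantee for QTRK and mQTRK from every initialization. Together, the two results place the threshold of both methods at $K=1$. With one quantile per column the threshold becomes $K=p$, and the time needed to make the relative error small drops from $m^{K+o(1)}$ to $m^{K/p+o(1)}$.

\subsection{Organization}
Section~\ref{sec:background} contains notation, the two algorithms, and earlier work. Section~\ref{sec:conv} introduces the model and proves the convergence guarantee. Section~\ref{sec:compete} proves \eqref{eq:stair}. Section~\ref{sec:discuss} draws the consequences for the choice of quantile.

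\section{Background and Related Work}\label{sec:background}

\subsection{Notation}
We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest magnitude of an entry, and $L=\log m$. The row slices of $\tA$ are $a_i=\tA_{i::}$, and the column slices of the error $\tX-\tX_\star$ are $z_1,\dots,z_p$. The letters $c,C$ denote positive constants.

Let $\varphi$ be the standard Gaussian density and $\Psi(t)=2\int_t^\infty\varphi$. For $t\ge1$ we have $t\Psi(t)\le2\varphi(t)\le2t\Psi(t)$, and hence
\begin{equation}\label{eq:mills}
e^{-(t'^2-t^2)}\le\Psi(t')/\Psi(t)\le e^{-(t'^2-t^2)/2}\qquad(1\le t\le t').
\end{equation}

\subsection{The t-product}
The t-product of a row slice $a\in\R^{1\times l\times n}$ and a column slice $z\in\R^{l\times1\times n}$ is the \emph{tube} $az\in\R^n$ obtained by summing the $l$ circular convolutions of their tubes. Each entry of $az$ is the inner product of $a$ with a rearrangement of $z$. Under the discrete Fourier transform along the third mode,
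\[
\widehat{az}(\omega)=\hat a(\omega)\hat z(\omega),\qquad \|z\|^2=\frac1n\sum_{\omega\in\mathbb Z_n}\|\hat z(\omega)\|^2 .
\]
The orthogonal projection $P_a=a^*(aa^*)^{-1}a$ acts at frequency $\omega$ by projecting onto $\hat a(\omega)^*$. If $a$ has i.i.d.\ standard Gaussian entries, then the vectors $\hat a(\omega)/\sqrt n$ with $0\le\omega\le n/2$ are independent standard Gaussian vectors. They are real for $\omega\in\{0,n/2\}$ and complex otherwise.

\subsection{Quantile Kaczmarz Methods}
Randomized Kaczmarz~\cite{SV} projects the iterate onto the solution set of a random equation. Ma and Molitor~\cite{MM} extended it to row slices of t-product systems. The masked quantile version of their method is Algorithm~\ref{alg}. QTRK uses the same flags, but samples uniformly among the row slices with no flag and updates all columns.

\begin{algorithm}[h]
\caption{mQTRK~\cite{source}}\label{alg}
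\begin{algorithmic}[1]
\For{$s=1,2,\dots$}
\State Let $Q$ be the $\lfloor qmpn\rfloor$-th smallest magnitude of an entry of $\tA\tX-\tB$
\State Flag the entries whose magnitude exceeds $Q$, and sample $i=i_s$ uniformly from $[m]$
\For{each $j\in[p]$ such that the tube $(i,j,:)$ has no flag}
\State $\tX_{:j:}\gets\tX_{:j:}-a_i^*(a_ia_i^*)^{-1}(a_i\tX_{:j:}-\tB_{ij:})$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

For matrix systems, convergence was proved in~\cite{HNRS,Stein}, where a gap $1-\beta-q$ of constant size is allowed. Recent work finds the subsample size needed to estimate the quantile~\cite{CCMW,CLNY}, and treats noise together with large corruptions~\cite{SR}. The failure theorems in~\cite{CCMW,CLNY} come from accepting a corrupted equation, which never happens in our setting. We know of no earlier result on the limit of mQTRK from a random start.

\subsection{Probabilistic Tools}
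The mechanism behind \eqref{eq:stair} is the monopoly effect for balls in bins with positive feedback~\cite{DFM,Oli}. Our feedback depends on all bins and on $m$, so we prove the estimate we need. Lemma~\ref{lem:poisson} is a relative-error version of Berman's normal comparison argument~\cite{Ber}. We use the following known results.
\begin{itemize}
\item \emph{\v Sid\'ak's inequality}~\cite{Sid}. A centered Gaussian vector $\xi$ satisfies $\P(|\xi_h|\le t_h\ \forall h)\ge\P(|\xi_1|\le t_1)\,\P(|\xi_h|\le t_h\ \forall h\ge2)$.
\item \emph{Anderson's inequality}~\cite{And}. Translating a symmetric convex set cannot increase its measure under a centered Gaussian law.
\item \emph{Plackett's identity}~\cite{Pla}. The derivative of a Gaussian density with respect to the covariance of coordinates $h\ne h'$ equals its mixed partial derivative in these coordinates.
\item \emph{Relative deviations}~\cite[Theorem~5.1]{BBL}. Suppose a class of sets has at most $\mathcal N$ traces on any $2m$ points, and $\delta^2\ge4\log(8m\mathcal N)/m$. With probability at least $1-1/m$, the empirical measure $\Gamma_m$ of $m$ independent samples from $\Gamma$ satisfies
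\begin{equation}\label{eq:vc}
|\Gamma_m(G)-\Gamma(G)|\le\delta\sqrt{\Gamma(G)}+\delta^2\quad\text{for all $G$ in the class.}
\end{equation}
\item \emph{Singular values}~\cite[Theorem~4.6.1]{Ver}. If $d\le cl$, the singular values of a standard Gaussian $d\times l$ matrix lie in $[\frac34\sqrt l,\frac54\sqrt l]$ with probability at least $1-2e^{-cl}$. The same proof applies to complex entries.
\end{itemize}

\section{Convergence for a Small Surplus}\label{sec:conv}

\begin{definition}[Gaussian System with Large Corruptions]\label{def:model}
The entries of $\tA$ are i.i.d.\ standard Gaussian. Row slice $i$ of $\tB$ differs from that of $\tA\tX_\star$ on a set $\Omega_i\subset[p]\times[n]$. The sets $\Omega_i$ are i.i.d.\ and independent of $\tA$. Each entry is corrupted with probability $\beta$, each tube is clean with probability $\alpha>0$, and a whole row slice is clean with probability $\arow$. The corruption values are arbitrary, subject to having magnitude greater than $2R$, where $R=\max_i\|a_i\|\,\|\tX^{(0)}-\tX_\star\|$.
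\end{definition}

Note that $\arow\le\alpha\le1-\beta$, and that the uncorrupted case $\beta=0$ is included. We call the pair $(a_i,\Omega_i)$ a \emph{row} and denote its law by $\Gamma$.

\begin{definition}[Surplus]
The \emph{surplus} $u=mpn-\lfloor qmpn\rfloor-\sum_i|\Omega_i|$ is the number of flags in excess of the number of corruptions.
\end{definition}

Suppose $u\ge0$. As long as no column error has grown, clean residual entries have magnitude at most $R$ and corrupted ones have magnitude greater than $R$. All corruptions are then flagged, and every update has the form $z_j\gets(I-P_{a_i})z_j$. By induction this holds forever. Thus mQTRK updates column $j$ exactly when the sampled row lies in $G_j(z_j,Q)$, where
\[
G_j(z,t)=\{(a,\Omega):\text{ tube $j$ is clean and }\|az\|_\infty\le t\}.
\]
Let $F(t)$ count the clean residual entries of magnitude greater than $t$. Then $Q>t$ if and only if $F(t)>u$. We first compare $F$ with
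\[
\Lambda(t)=n\sum_{j:z_j\ne0}\Psi(t/\|z_j\|),
\]
and then observe that $l$ usable rows are enough for progress.

\begin{lemma}[Counting Rows and Entries]\label{lem:count}
Let $\delta^2=C\,pln\log(mpn)/m$ with a large absolute constant $C$. With probability at least $1-1/m$, inequality \eqref{eq:vc} holds for all sets
\[
\{\Omega\cap J=\emptyset,\ \|a\tZ\|_\infty\le t\}\qquad\text{and}\qquad\{\Omega\cap J=\emptyset,\ |\langle a,v\rangle|>t\},
\]
where $\tZ,v,t$ are arbitrary and $J$ is an entry, a tube, or all of $[p]\times[n]$. On this event, for all errors and all $t>0$,
\begin{equation}\label{eq:count}
|F(t)/m-(1-\beta)\Lambda(t)|\le\delta\sqrt{pn(1-\beta)\Lambda(t)}+pn\delta^2 .
\end{equation}
\end{lemma}
\begin{proof}
There are at most $3pn$ choices of $J$. For each, membership of $2m$ given rows is decided by the signs of at most $4mpn$ linear forms in at most $pln+1$ parameters. There are at most $(C'mpn)^{pln+1}$ sign patterns, which gives \eqref{eq:vc}. Position $(j,h)$ of a random row is clean with residual exceeding $t$ with probability $(1-\beta)\Psi(t/\|z_j\|)$. Summing \eqref{eq:vc} over the positions and using Cauchy--Schwarz gives \eqref{eq:count}.
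\end{proof}

\begin{lemma}[Enough Usable Rows]\label{lem:progress}
Almost surely $\mu=\min_{|I|=l}\lambda_{\min}(\sum_{i\in I}P_{a_i})>0$. Suppose that in some iteration at least $l$ rows would update column $j$, each being sampled with probability at least $1/m$. Then the new error $z_j'$ satisfies $\E\|z_j'\|^2\le(1-\mu/m)\|z_j\|^2$.
\end{lemma}
\begin{proof}
At every frequency, any $l$ of the vectors $\hat a_i(\omega)$ are almost surely linearly independent, so $\mu>0$. The bound follows from $\|(I-P_a)z\|^2=\|z\|^2-\langle z,P_az\rangle$.
\end{proof}

\begin{theorem}[Convergence Guarantee]\label{thm:conv}
Let $2\le\vartheta<n$, and suppose that
\[
m\ge\frac{C}{\alpha}\,pln\log(mpn)\,\max\{(1-\vartheta/n)^{-n},\ pn\vartheta\}
\]
for a large absolute constant $C$. With probability at least $1-1/m$ over the rows, the following holds for every $q$ with $0\le u\le(1-\beta)(\vartheta-1)m$, every initialization, and all corruption values allowed by Definition~\ref{def:model}. The iterates of mQTRK satisfy
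\[
\E\|\tX^{(s)}-\tX_\star\|^2\le(1-\mu/m)^s\|\tX^{(0)}-\tX_\star\|^2\qquad(s\ge0).
\]
The same holds for QTRK with $\arow$ in place of $\alpha$.
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{lem:count}. The hypothesis gives $16\delta^2pn\vartheta\le1-\beta$ and $16\delta^2\le\alpha(1-\vartheta/n)^n$. Given a nonzero error $\tZ$, choose $t$ with $\Lambda(t)=\vartheta$. The right-hand side of \eqref{eq:count} is less than $1-\beta$, so $F(t)>u$ and $Q>t$.

Let $G$ be the set of rows whose tube $j$ is clean and for which $\|a\tZ\|_\infty\le t$. By \v Sid\'ak's inequality,
\[
\Gamma(G)\ge\alpha\prod_{j':z_{j'}\neq0}\bigl(1-\Psi(t/\|z_{j'}\|)\bigr)^n\ge\alpha(1-\vartheta/n)^n\ge16\delta^2 .
\]
By \eqref{eq:vc}, at least $11m\delta^2\ge l$ rows lie in $G$. Lemma~\ref{lem:progress} therefore applies to every column in every iteration. For QTRK, require in $G$ that the whole row slice be clean.
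\end{proof}

\section{Competition Between Columns}\label{sec:compete}

For long tubes, Theorem~\ref{thm:conv} allows about $\log(m/(pln))$ surplus flags per row slice. We now follow mQTRK when this number is a constant multiple of $\log m$.

\begin{definition}[The Regime]\label{def:regime}
Fix $p\ge1$ and $K>0$. In Definition~\ref{def:model}, let $m\to\infty$ with $\alpha$ bounded away from zero and
\[
l\ge2,\qquad l\log m=n^{o(1)},\qquad m\ge n^3,\qquad
\theta:=\frac{pn(1-\beta-q)}{1-\beta}=(K+o(1))\log m .
\]
The entries of $\tX^{(0)}-\tX_\star$ are i.i.d.\ centered Gaussian and independent of the rows.
\end{definition}

This is the distribution of the initial error in the synthetic experiments of~\cite{source}. By scaling, we take the variance to be $1/(ln)$. From now on constants may depend on the fixed parameters, and \emph{with high probability} means with probability tending to one. We set
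\[
\eps=n^{-2/5},\quad v_N=(1-1/l)^N,\quad H=2\log(lL),\quad \eta=\sqrt{H/\log n},\quad N_0=\eta l/L,\quad N_1=\lceil2l\log L\rceil .
\]
Note that $\eta\to0$, $\eps=o(\eta/L)$ and $N_1=n^{o(1)}$.

Lemma~\ref{lem:quantile} expresses the quantile through the column norms. Lemma~\ref{lem:words} expresses the norms through the numbers of updates, and Lemma~\ref{lem:poisson} gives the probability of an update. These facts suggest an urn model, which Lemma~\ref{lem:urn} analyzes.

\subsection{The Quantile and the Residual Tubes}

\begin{lemma}[Locating the Quantile]\label{lem:quantile}
With high probability, $u\ge0$ and $|\Lambda(Q)-\theta|\le n^{-3/8}$ in every iteration with nonzero error.
\end{lemma}
\begin{proof}
The variance of $u$ is at most $m(pn)^2$, so $u/m=(1-\beta)\theta+O(\eps)$ with high probability. At the two points $t$ with $\Lambda(t)=\theta\pm n^{-3/8}$, the right-hand side of \eqref{eq:count} is at most $n^{-1/2+o(1)}$. Hence $F(t)>u$ at the first point and $F(t)<u$ at the second, and $Q$ lies between them.
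\end{proof}

For a word $w$ with letters in $[m]$, let $z_{j,w}$ be the result of applying the projections $I-P_{a_i}$ listed by $w$ to the initial error of column $j$. Let $d(w)$ be the number of distinct letters in $w$.

\begin{lemma}[Short Histories]\label{lem:words}
With high probability, the following hold for all columns $j$ and all words of length at most $2\lceil lL\rceil$.
\begin{enumerate}[(a)]
\item We have $1-d(w)/l-\eps\le\|z_{j,w}\|^2\le1+\eps$. If no letter is repeated, then $|\|z_{j,w}\|^2-v_{d(w)}|\le\eps$.
\item For a new standard Gaussian slice $a$, any two distinct entries of $(az_{1,w_1},\dots,az_{p,w_p})$ have covariance at most $\eps$ in magnitude, with respect to $a$.
\item If $i$ occurs in $w$, then $\|a_iz_{j,w}\|^2/n\le4d(w)/l+\eps$.
\item We have $\max_i\|a_i\|\le n$. If $1\le|I|\le N_0$, the nonzero eigenvalues of $\sum_{i\in I}P_{a_i}$ are at least $1/4$.
\end{enumerate}
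\end{lemma}
\begin{proof}
With high probability, the initial errors and the rows satisfy $\|\hat z_j(\omega)\|^2\le L^2$ and $\|\hat a_i(\omega)\|^2\le nlL^2$ for all $i,j,\omega$. This gives $\|a_i\|\le n$. For (a)--(c) we condition on this event. Conditioning preserves independence and rotation invariance of these vectors, and multiplies their second moments by $1-o(1/n)$.

The quantities in (a), (b) and (c) are the averages over $\omega$ of
\[
\|\hat z_{j,w}(\omega)\|^2,\qquad \hat z_{j,w}(\omega)^*\hat z_{j',w'}(\omega)e^{2\pi\mathrm i\omega h/n},\qquad|\hat a_i(\omega)\hat z_{j,w}(\omega)|^2/n,
\]
where $h$ is the lag between the two entries. The terms are bounded by $lL^4$ and are independent apart from conjugate pairs. By Hoeffding's inequality, an average differs from its mean by more than $\eps/2$ with probability at most $\exp(-n^{1/5-o(1)})$. There are only $\exp(n^{o(1)})$ averages. It remains to compute the means. We may ignore the real frequencies and the effect of conditioning, which change them by $o(\eps)$.

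Let $M$ be the product of the projections at one complex frequency. The mean in (a) is $\E\|M\|^2/l$. The matrix $M$ is a contraction that fixes a subspace of codimension at most $d(w)$, so this mean lies in $[1-d(w)/l,1]$. Without repeated letters, each projection multiplies it by $1-1/l$. In (b), each term has mean zero if $j\ne j'$. If $j=j'$, then $h\ne0$ and the means cancel over $\omega$.

For (c), let $e$ be the unit vector in the direction of $\hat a_i(\omega)^*$. The mean is $\E\|e^*M\|^2$. Write $M=M_2(I-ee^*)M_1$ at the last occurrence of $i$, so that $M_2$ is independent of $e$. Since $e^*M=e^*(M_2-I)(I-ee^*)M_1$, the mean is at most $\E\|M_2-I\|^2/l$. The matrix $M_2-I$ has rank at most $d(w)$ and operator norm at most $2$, which gives (c).

The second claim in (d) is vacuous unless $l\ge L/\eta$. In that case there are $e^{O(\eta l)}$ pairs $(I,\omega)$, so the Gaussian singular value bound holds for all of them with high probability. After the rows are normalized, the smallest singular value is at least $3/5$.
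\end{proof}

Unflagged tubes will be polynomially rare in $m$, so we need their probability with a small relative error.

\begin{lemma}[Probability of No Flag]\label{lem:poisson}
Let $\xi$ be a centered Gaussian vector with at most $pn$ entries, unit variances, and correlations of magnitude at most $n^{-1/3}$. If $t_h\le n^{o(1)}$ and $\Psi(t_h)\le n^{-1+o(1)}$ uniformly in $h$, then
\[
\P(|\xi_h|\le t_h\ \forall h)=\bigl(1+O(n^{-1/10})\bigr)\exp\Bigl(-\sum_h\Psi(t_h)\Bigr).
\]
\end{lemma}
\begin{proof}
The lower bound follows from \v Sid\'ak's inequality. For the upper bound, let $\Sigma$ be the covariance of $\xi$, and put $\sigma=n^{-1/9}$ and $t_h'=t_h+\sigma\log n$. For $0\le b\le1-\sigma^2$, let $\Phi(b)$ be the probability of the box $\prod_h[-t_h',t_h']$ under the covariance $(1-b)I+b\Sigma\succeq\sigma^2I$. Consider $\sqrt{1-\sigma^2}\,\xi+\sigma\xi'$, where $\xi'$ is an independent standard Gaussian vector. Since $\P(\|\xi'\|_\infty>\log n)\le1/n$,
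\[
\P(|\xi_h|\le t_h\ \forall h)\le(1+O(1/n))\,\Phi(1-\sigma^2).
\]
Also $\varphi(t_h)\le t_h\Psi(t_h)\le n^{-1+o(1)}$, so $\Phi(0)\le\exp(-\sum_h\Psi(t_h)+n^{-1/9+o(1)})$. It suffices to show that $|\Phi'|\le n^{-1/9+o(1)}\Phi$.

Fix $b$ and two coordinates $h\ne h'$, with joint density $f$. Let $E$ be the event that the other coordinates lie in their intervals. Let $\psi(x)$ be the probability of $E$ given that the two coordinates equal $x\in\R^2$. By Anderson's inequality, $\psi(x)\le\psi(0)$. Given the other coordinates, the pair has covariance at least $\sigma^2I$, and so density at most $1/(2\pi\sigma^2)$. Therefore $f(0)\psi(0)\le\P(E)/(2\pi\sigma^2)$. We have $f(0)\ge1/(2\pi)$, and \v Sid\'ak's inequality gives $\P(E)\le2\Phi(b)$. Hence $\psi\le2\Phi(b)/\sigma^2$.

By Plackett's identity, the pair contributes to $\Phi'(b)$ the product of $\Sigma_{hh'}$ and a signed sum of $f\psi$ over the four points $(\pm t_h',\pm t'_{h'})$. At these points $f\le2\varphi(t_h)\varphi(t_{h'})$, because $\Sigma_{hh'}t_h't_{h'}'=o(1)$. Summing over the pairs gives
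\[
|\Phi'(b)|\le Cn^{-1/3}\sigma^{-2}\Bigl(\sum_h\varphi(t_h)\Bigr)^2\Phi(b)\le n^{-1/9+o(1)}\Phi(b).\qedhere
\]
\end{proof}

\subsection{An Urn Model}

\begin{definition}[The Urn]\label{def:urn}
Each column starts \emph{active}, with count $N_j=0$. Given the counts, define $\tau$, $t_j$ and $\lambda_j$ by
\[
t_j=\tau/\sqrt{v_{N_j}},\qquad\lambda_j=n\Psi(t_j),\qquad\sum_{j\text{ active}}\lambda_j=\theta .
\]
A move chooses an active column $j$ with probability proportional to $e^{-\lambda_j}$ and increases $N_j$ by one. A column \emph{retires} when its count reaches $N_1$, except that the last active column retires once its count is at least $\frac l2\log L$. Each retirement ends a \emph{stage}.
\end{definition}

Here $\tau$ models the quantile, and $\lambda_j$ models the mean number of flags in a clean tube of column $j$. An active column of smallest count has $\theta/p\le\lambda_j\le\theta$, and so $t_j^2=(2+o(1))\log n$. Among active columns with counts at most $N_0$, the values $t_j^2$ differ by $O(N_0\log n/l)=o(1)$. By \eqref{eq:mills},
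\begin{equation}\label{eq:slow}
\lambda_j\ge\theta/(2p)\qquad\text{for every active $j$ with }N_j\le N_0 .
\end{equation}

\begin{lemma}[One Column at a Time]\label{lem:urn}
With high probability, in each stage every column other than the one that retires is chosen at most $N_0/p$ times.
\end{lemma}
\begin{proof}
By induction, consider a stage that starts with all active counts at most $(1-1/p)N_0$. The retiring column is chosen more than $N_0/p$ times. So it suffices to show, for two fixed active columns, that with high probability they are not both chosen more than $N_0/p$ times. We observe only the moves that choose one of the two, and stop observing if this happens or the stage ends. Until then, the smaller of their counts is at most $N_0$.

Suppose the counts are $N_j$ and $N_{j'}=N_j+D$, with $D\ge0$. Then $t_{j'}^2\ge t_j^2(1+D/l)$. By \eqref{eq:mills}, \eqref{eq:slow} and $H=o(\theta)$,
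\[
\lambda_j-\lambda_{j'}\ge\frac{\theta}{2p}\bigl(1-e^{-D\log n/(2l)}\bigr)\ge\min\{\gamma D,H\},\qquad\gamma:=\frac{\theta\log n}{8pl}.
\]
Thus the gap $D$ increases at the next observed move with conditional probability at least $1/(1+e^{-\min\{\gamma D,H\}})$. From $D=0$ it always increases.

Let $D_0=\lceil H/\gamma\rceil$, and note that $H/\gamma=O(\eta N_0)$ and $D_0\le l$. Put $\Delta_0=1$ and $\Delta_D=2+e^{-\gamma D}\Delta_{D-1}$. While $D<D_0$, the potential $\Delta_0+\dots+\Delta_{D-1}$ increases in conditional expectation by at least one per observed move. For $D\ge1$,
\[
\Delta_D\le2\sum_{r\ge0}e^{-\gamma Dr/2}\le2+\frac4{\gamma D}.
\]
Let $T$ be the number of observed moves until $D\ge D_0$ or observation stops. Since $1+\log D_0\le H$, optional stopping gives
\[
\E(T-1)_+\le\sum_{D=1}^{D_0-1}\Delta_D\le6H/\gamma=O(\eta N_0).
\]
So $T\le1+N_0/p$ with probability $1-O(\eta)$. These are too few moves to choose both columns more than $N_0/p$ times. If the gap has reached $D_0$, the last move (if any) chose the leading column, so the trailing one has been chosen at most $N_0/p$ times. The probability that it is chosen again in this stage is at most $N_1e^{-H}=o(1)$.
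\end{proof}

\subsection{The Limit of mQTRK}

\begin{theorem}[Staircase Law]\label{thm:main}
In the regime of Definition~\ref{def:regime}, fix $x\in(0,\infty]$ and put $y=\min\{x,1\}$. Suppose that $K/y\notin\{1,\dots,p\}$, and let
\[
k=\min\{p,\lfloor K/y\rfloor\}.
\]
With high probability, after $\lfloor m^x\rfloor$ iterations of mQTRK (in the limit, if $x=\infty$), exactly $k$ column errors have $1-o(1)$ times their initial norm, and the other $p-k$ have $o(1)$ times their initial norm. If $x=\infty$ and $K>1$, then with high probability these other $p-k$ columns converge to the corresponding columns of $\tX_\star$.
\end{theorem}

\begin{proof}
We first show that mQTRK follows the urn until $k$ active columns remain, and then that these columns are trapped. If $k<p$, fix $y'$ with $K/(k+1)<y'<y$ and put $M=\lceil m^{y'}\rceil$. If $k=p$, the processes in Steps 1 and 2 stop at time zero, and we put $M=0$.

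\smallskip
\emph{Step 1: fresh rows.}
Let $g_1,g_2,\dots$ be independent rows with law $\Gamma$. The \emph{streaming process} starts from the initial errors and keeps counts, active columns and $\tau$ as in Definition~\ref{def:urn}. In a given state, put
\[
G_j=G_j\bigl(z_j,(1+n^{-1/3})\tau\bigr),\qquad G=\bigcup_{j\text{ active}}G_j .
\]
Step $s$ is a \emph{hit} if $g_s\in G$, and a \emph{miss} otherwise. At a hit, the first active $j$ with $g_s\in G_j$ is updated with $g_s$ and its count increases. Nothing else changes. The process stops at the time $S$ when $k$ active columns remain. It has at most $pN_1=n^{o(1)}$ hits.

Call a state \emph{regular} if at most one active count exceeds $N_0$, all columns satisfy $|\|z_j\|^2-v_{N_j}|\le\eps$, and the errors satisfy the covariance bound of Lemma~\ref{lem:words}(b). In such a state, all active columns have $v_{N_j}\ge L^{-3}$ and at least one has $v_{N_j}\ge1/L$. Hence $(\log n)/L\le\tau^2\le3\log n$, and $\log n\le t_j^2\le n^{o(1)}$ for active $j$. For distinct active $j,j'$ and $|t/\tau-1|\le n^{-1/3}$, Lemma~\ref{lem:poisson} and \eqref{eq:mills} give
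\begin{equation}\label{eq:accept}
\Gamma(G_j(z_j,t))=\bigl(1+O(n^{-1/10})\bigr)\alpha e^{-\lambda_j},\qquad
\Gamma(G_j\cap G_{j'})\le2e^{-\lambda_j-\lambda_{j'}} .
\end{equation}
By \eqref{eq:slow}, the intersections have measure at most $m^{-c}\Gamma(G)$. Before time $S$, some active column has $\lambda_j\le\theta/(k+1)$, so
\begin{equation}\label{eq:rate}
\Gamma(G)\ge m^{-K/(k+1)-o(1)} .
\end{equation}
These estimates have two consequences for the next hit from a regular state.
\begin{enumerate}[(i)]
\item Up to $O(n^{-c})$ in total variation, its column $j$ is chosen as in the urn, and its row then has law $\Gamma(\,\cdot\mid G_j)$.
\item With probability $1-O(n^{-c})$ it is \emph{clear}. This means that its row lies in $G_j(z_j,(1-n^{-1/3})\tau)$ and in no other active $G_{j'}$, and that $\Gamma(G_j)\ge1/m$.
\end{enumerate}

The \emph{ideal process} makes (i) exact. It runs the urn, and when column $j$ is chosen it updates $z_j$ with a row drawn from $\Gamma(\,\cdot\mid G_j)$. We call such a row an \emph{own row} of column $j$. To generate the misses before hit number $e$, take an independent infinite list of i.i.d.\ rows, and use its initial segment before the first member of the current set $G=G^{(e)}$. The first $M$ rows of each of the $pN_1$ lists form the \emph{pool}. By construction:
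\begin{equation}\label{eq:indep}
\begin{gathered}
\text{given the path of the urn, the columns (with their initial errors and own rows)}\\
\text{are independent of one another and of the pool.}
\end{gathered}
\end{equation}

In both processes the misses have the same law given the state, and are independent of the next hit. So we may couple the processes hit by hit using (i). The waiting time $T_e$ for hit $e$ is geometric with mean $1/\Gamma(G^{(e)})$. Each of the following has probability $o(1)$:
\begin{itemize}
\item the conclusion of Lemma~\ref{lem:urn} fails, or that of Lemma~\ref{lem:words} fails for $g_1,\dots,g_m$;
\item some $T_e$ exceeds $L/\Gamma(G^{(e)})$;
\item from a common regular state, the next hits differ or are not clear.
\end{itemize}
Outside these events, induction on the hits and \eqref{eq:rate} show that the processes agree, that $S\le M$, and that all states are regular.

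\smallskip
\emph{Step 2: a fixed system.}
Let $i_1,i_2,\dots$ be independent uniform indices in $[m]$, independent of the above. If index $i$ is first drawn at a time $s\le S$, let row $i$ of the system be $g_s$. Fill the other positions with \emph{new} independent rows. Since $S$ is a stopping time, the resulting rows are i.i.d.\ with law $\Gamma$, and independent of the indices and the initial error. Run mQTRK on this system with these indices.

Call a pair of times $s'<s\le S$ \emph{risky} if $g_s$ or $g_{s'}$ belongs to the set $G$ in force at time $s$. At most $2pN_1M$ pairs involve a hit. In any other risky pair, $g_{s'}$ is a pool row in that set. So the number of other risky pairs is at most
\[
\sum_e\frac{L}{\Gamma(G^{(e)})}\,\#\{\text{pool rows in }G^{(e)}\}.
\]
By \eqref{eq:indep}, this sum has mean at most $L(pN_1)^2M=o(m)$. A given pair has $i_s=i_{s'}$ with probability $1/m$. Hence, with high probability, no risky pair has equal indices.

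We now show by induction that mQTRK and the streaming process have the same active errors up to time $S$. A column that has retired has squared error at most $2L^{-2}$, and mQTRK never increases it. It contributes at most $1/n$ to $\Lambda(t)$ for $t\ge\tau/2$. Active columns have $\|z_j\|^2/v_{N_j}=1+O(\eps L^3)$, and $\eps L^3=o(n^{-1/3})$. By \eqref{eq:mills},
\[
\Lambda\bigl((1+n^{-1/3})\tau\bigr)<\theta-n^{-3/8},\qquad\Lambda\bigl((1-n^{-1/3})\tau\bigr)>\theta+n^{-3/8}.
\]
Lemma~\ref{lem:quantile} then gives
\begin{equation}\label{eq:Qtau}
|Q/\tau-1|\le n^{-1/3}.
\end{equation}
If $i_s$ is drawn for the first time, both processes use $g_s$. They make the same decision because all hits are clear. If $i_s$ was first drawn at time $s'<s$, then the pair is not risky, and neither process updates an active column. This completes the induction. It also shows that the hits have distinct indices.

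If $k=0$, all squared column errors are at most $2L^{-1/2}$ at time $S\le M$, and the proof is complete. Assume from now on that $k\ge1$.

\smallskip
\emph{Step 3: the quantile after time $S$.}
Call the $k$ remaining columns \emph{survivors}. By Lemma~\ref{lem:urn}, each has $N_j\le N_0$ own rows. Let $\zeta_{j,0}$ be its error at time $S$. Define $\zeta_{j,1},\zeta_{j,2},\dots$ by updating with its own rows only, in the order in which their indices are drawn after time $S$. If $N_j=0$, the sequence is constant. Given the ideal process and the new rows, this order is i.i.d.\ uniform on the own rows. (If the coupling has failed, use the ideal process and an independent uniform order.) We will show that the survivors follow these sequences.

Put $B=\lceil lL\rceil$, and let $\zeta_{j,\infty}$ be the projection of $\zeta_{j,0}$ onto the common kernel of the own rows. The distance to $\zeta_{j,\infty}$ never increases. By Lemma~\ref{lem:words}(d), if $N_j\ge1$, then on average over the order
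\[
\E\|\zeta_{j,B}-\zeta_{j,\infty}\|^2\le2\bigl(1-1/(4N_j)\bigr)^B\le2e^{-L^2}.
\]
So with high probability
\begin{equation}\label{eq:tail}
\|\zeta_{j,b}-\zeta_{j,B}\|\le n^{-3}\quad\text{and}\quad\max_i\|a_i(\zeta_{j,b}-\zeta_{j,B})\|_\infty\le n^{-2}\qquad\text{for all }b\ge B .
\end{equation}
Lemma~\ref{lem:words}, applied to the rows of the system, covers $\zeta_{j,b}$ for $b\le B$. Therefore $\|\zeta_{j,b}\|^2=1+O(\eta/L)$ for all $b$.

Fix $y<\kappa'<\kappa<K/k$, and define $t_*$ by $n\Psi(t_*)=\kappa L$. As long as the survivors follow their sequences, \eqref{eq:mills} gives
\[
\Lambda(t_*-n^{-2})=(1+o(1))k\kappa L<\theta-1,\qquad\Lambda(\sqrt{\log n})\ge n^{1/2-o(1)}>\theta+1.
\]
By Lemma~\ref{lem:quantile},
\begin{equation}\label{eq:window}
\sqrt{\log n}<Q<t_*-n^{-2}.
\end{equation}

\smallskip
\emph{Step 4: own rows are always accepted.}
Let $a$ be the slice of an own row of survivor $j$, and let $b\le B$. By Lemma~\ref{lem:words}(c), $\|a\zeta_{j,b}\|^2/n\le1/L$. We turn this into a bound on every entry.

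Work in the ideal process, and condition on the path of the urn and on the history of column $j$ before this row. If $\Gamma(G_j)\ge1/m$, the row has density at most $m$ with respect to $\Gamma$. At the cost of a factor $m$ in probability, we may therefore take $a$ to be standard Gaussian. The later history of column $j$ depends on $a$ only through $P_a$. Multiply the vectors $\hat a(\omega)$ by independent uniform phases, respecting conjugate symmetry and using signs at the real frequencies. This preserves $P_a$, the norm $\|a\zeta_{j,b}\|$, and the law of $a$.

As a function of the phases, each entry of $a\zeta_{j,b}$ is a sum of independent symmetric bounded terms. The squares of their bounds sum to at most $2\|a\zeta_{j,b}\|^2/n$. By Hoeffding's inequality,
\[
\P\Bigl(\Gamma(G_j)\ge\tfrac1m,\ \ \|a\zeta_{j,b}\|^2\le\tfrac nL,\ \ \|a\zeta_{j,b}\|_\infty>\tfrac12\sqrt{\log n}\Bigr)\le2mn\cdot n^{-L/16}.
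\]
A union bound over the $n^{o(1)}$ choices of $(j,a,b)$ applies. By \eqref{eq:tail} and \eqref{eq:window}, with high probability a survivor is updated whenever one of its own rows is drawn.

\smallskip
\emph{Step 5: other rows are rejected.}
Let $V_j=\bigcup_{b\le B}G_j(\zeta_{j,b},t_*)$. By \eqref{eq:tail} and \eqref{eq:window}, only rows in $V_j$ can update survivor $j$. By Lemmas~\ref{lem:words} and~\ref{lem:poisson}, with high probability
\[
\Gamma(V_j)\le(B+1)\,m^{-\kappa+o(1)}\le m^{-\kappa'} .
\]
Every row of the system that is not an own row of $j$ is a pool row, a new row, or an own row of another column. By \eqref{eq:indep}, all of these are independent of $V_j$ given the path of the urn. Pool rows and new rows have law $\Gamma$. An own row drawn when $\Gamma(G_{j'})\ge1/m$ has conditional density at most $m$, and with high probability all own rows are of this kind. On the event $\Gamma(V_j)\le m^{-\kappa'}$, the expected number of such rows in $V_j$ is therefore at most
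\[
(pN_1M+m+pN_1m)\,m^{-\kappa'}=o(m^{1-y}).
\]

If $x\ge1$, then with high probability there are none. By induction on the iterations, the survivors follow their sequences forever. If $x<1$, then with high probability only $o(m^{1-x})$ rows of the system lie in the sets $G_j(\zeta_{j,0},t_*)$, own rows included. These sets do not depend on the indices drawn after time $S$. With high probability none of these rows is drawn between times $S$ and $m^x$, so the survivors do not move. In both cases the survivors have norm $1-o(1)$ and the retired columns have norm at most $2/L$. All initial norms are $1+o(1)$, which proves the first claim.

Finally, let $x=\infty$. By \eqref{eq:window}, a retired column satisfies $\Gamma(G_j(z_j,Q))\ge\alpha/2$ at all times after $S$. By Lemma~\ref{lem:count} it always has at least $l$ usable rows. On this event its error tends to zero almost surely, by Lemma~\ref{lem:progress}.
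\end{proof}

\section{A Discussion of Shared Quantiles}\label{sec:discuss}

Both corollaries below are in the regime of Definition~\ref{def:regime}. By \eqref{eq:accept}, each column of mQTRK initially has $m^{1-K/p+o(1)}$ usable rows when $K<p$. One might therefore expect masking to tolerate $p$ times the surplus that QTRK tolerates. In fact the two thresholds coincide.

\begin{corollary}[Sharp Threshold]\label{cor:sharp}
The following hold with high probability.
\begin{enumerate}[(a)]
\item If $K<1$, the limiting relative error of mQTRK is $o(1)$. If also $n\le m^{1-K-c}$ for some $c>0$, then mQTRK converges linearly in expectation to $\tX_\star$. So does QTRK, provided $\arow$ is bounded away from zero.
\item If $K>1$, then every row slice is flagged in the first iteration, and QTRK cannot take a step. If also $K\notin\{2,\dots,p\}$, then mQTRK starves exactly $\min\{p,\lfloor K\rfloor\}$ columns.
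\end{enumerate}
\end{corollary}
\begin{proof}
For (a), use Theorem~\ref{thm:main}, and then Theorem~\ref{thm:conv} with $\vartheta=\theta+2$, for which $(1-\vartheta/n)^{-n}=m^{K+o(1)}$. For (b), the initial state is regular and satisfies \eqref{eq:Qtau} with high probability. By Lemma~\ref{lem:poisson}, a given row has all $pn$ residual entries below $(1+n^{-1/3})\tau$ with probability at most $2e^{-\theta}=o(1/m)$. The last claim is Theorem~\ref{thm:main}.
\end{proof}

The lost factor of $p$ is entirely due to sharing the quantile.

\begin{corollary}[One Quantile per Column]
Modify Algorithm~\ref{alg} so that each column slice is flagged using the $q$-quantile of its own residual. If $K<p$ and $x>K/p$, then with high probability the relative error is $o(1)$ after $\lfloor m^x\rfloor$ iterations. If also $n\le m^{1-K/p-c}$ for some $c>0$, then with high probability the method converges linearly in expectation to $\tX_\star$. If $K>p$, then with high probability all columns starve.
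\end{corollary}
\begin{proof}
Each column now runs mQTRK with one column and parameter $K/p$. Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp} to each of them.
\end{proof}

\begin{remark}
The mQTRK guarantee in~\cite[Theorem~2]{source} requires $1-1/(pn)<q<1-\beta$. It therefore concerns fewer than one flag per row slice and $\beta<1/(pn)$. For large corruptions, Corollary~\ref{cor:sharp}(a) allows a surplus of order $\log m$ per row slice. It also allows entries corrupted independently at a rate $\beta$ of order $1/n$.
\end{remark}

\begin{remark}
The QTRK guarantee in~\cite[Theorem~1]{source} is stated for all $0<q\le1-\beta$, and gives a contraction when there are no corruptions. Corollary~\ref{cor:sharp}(b) shows that a lower bound on $q$ is needed. The proof there bounds a probability by $1-(1-\beta_{\mathrm{row}})/q$, where $\beta_{\mathrm{row}}$ is the proportion of corrupted row slices, and this number is negative when $q<1-\beta_{\mathrm{row}}$. We have not used that theorem.
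\end{remark}

\section{Conclusion}
A shared quantile turns the separate column problems of a t-product system into a process with positive feedback. For tall Gaussian systems with long tubes, we found how many columns this feedback starves and when the others are solved. The tolerable overestimate of the corruption rate is $(1-\beta)\log m/(pn)$ with or without masking, and it is $p$ times larger with one quantile per column.

Our analysis does not cover the integer values of $K$ at which the staircase jumps, where previously used rows compete with unused ones. It also leaves open the behavior for growing $p$, for short tubes, for $m$ proportional to $l$, and for corruptions small enough to pass the quantile test.

\end{document}
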